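# The Price of Randomization in Block-Coordinate Descent: A Factor of Four for Gradient Steps, Exponential for Exact Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much randomized block-coordinate descent can be improved, on a given convex function, by choosing the order of the blocks. For proximal gradient steps on a composite function, one random step gains in expectation at least a quarter of the average gain per step of any order with the same starting point and block frequencies. This constant is sharp. For exact coordinate minimization, to which the standard complexity bounds apply unchanged, the comparison fails exponentially. For all $n\ge4$ and $s\ge2$ we construct a smooth strongly convex function of $n$ variables which cyclic minimization solves exactly in $s$ passes from *every* starting point. From one particular point, independent sampling with *any* probability vector needs at least $\frac12(n-2)^{(s-1)n}$ expected iterations to remove a tenth of the initial gap. On functions with this termination property, uniform sampling never needs more than $2(n-1)^{sn}$. Finally, every adaptive rule that sees the function and its derivatives only at its iterates needs $n^{(1-o(1))n}$ iterations on some function that two passes in a suitable order solve. The examples are, necessarily, very ill-conditioned.

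## 1 Introduction

A coordinate descent method is specified by two choices.

1. **Order.** The next block may be drawn at random, read from a fixed list, or selected using what has been observed so far.
2. **Step.** The block may be updated by minimizing a quadratic upper model (a *gradient step*) or the objective itself (an *exact step*).

Random sampling is usually adopted as protection against a bad order. This paper bounds what that protection costs when a good order exists. The answer depends drastically on the step.

### 1.1 Block Coordinate Descent Methods

**Order of coordinates.** Building on Nesterov [2], Richtárik and Takáč [1] established the iteration complexity of randomized block-coordinate descent for composite functions. They expect uniform sampling to behave much like a cyclic order while escaping its worst cases [1, Section 1.1]. They also experiment with probabilities that change during the run [1, Section 6.1].

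One direction of this comparison is well studied. Sun and Ye [4] exhibit quadratics on which the cyclic method is slower by a factor of order $n^2$, and random permutations repair their example [5]. In the other direction, the cyclic method has the better asymptotic rate on certain classes of quadratics [6, 7]. We know of no earlier result on how large its advantage can be on a general convex function.

**Step size.** The analysis in [1] uses only the decrease guaranteed in one iteration, so it also covers exact steps [1, Section 2]. The two steps coincide for quadratics when the block norms are chosen appropriately. Neither these bounds nor quadratic examples can therefore tell the two steps apart.

### 1.2 Problem Description and Our Contribution

**The problem.** We consider
$$\min_x\; F(x)=f(x)+\Psi(x),\tag{1}$$
where $f$ is smooth and convex and $\Psi$ is convex and block separable. Orders are always compared on the *same* function and with the *same* type of step.

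**Contribution.** Table 1 shows what follows for other selection rules if $s$ cyclic passes are known to solve the problem from every starting point.

| Step | Selection | Number of iterations | Result |
|---|---|---|---|
| gradient | uniform | $\lceil4sn\log\frac1{\epsilon\rho}\rceil$ suffice for relative accuracy $\epsilon$ with confidence $1-\rho$ | Corollary 4 |
| exact | any fixed probabilities | at least $\frac12(n-2)^{(s-1)n}$ in expectation, on some function ($s\ge2$) | Theorem 8 |
| exact | uniform | at most $2(n-1)^{sn}$ in expectation; at most $n^2$ if $s=1$ | Theorem 9 |
| exact | any local rule, good order unknown | more than $(n-1)!/2^{n-1}$ with probability at least $\frac12$, on some function ($s=2$) | Theorem 10 |

*Table 1. The first row concerns convex composite functions. The others concern smooth strongly convex functions of $n\ge4$ variables. The lower bounds are for removing a tenth of the initial gap.*

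1. **A limit on every order.** With gradient steps, the gain of any sequence of updates is at most four times the sum of the gains that the same updates guarantee individually at the starting point (Theorem 3). This holds for arbitrary block norms, and the constant is sharp.
2. **An exponential separation.** With exact steps, a strongly convex function can act as a combination lock. The random method stalls until it nearly reproduces the cyclic order by chance. In the worst case this takes $\exp(\Theta(sn\log n))$ iterations for $n\ge4$, $s\ge2$.
3. **Adaptivity does not help.** The combination can be hidden from every local rule, including greedy selection, random reshuffling and adaptive probabilities.
4. **A general construction.** Any finite update table in which the updated coordinate drops below all the others can be realized by exact minimization of a smooth strongly convex function (Theorem 1).

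**Contents.** Section 2 fixes notation and proves the realization theorem. Section 3 treats gradient steps and Section 4 treats exact steps. Section 5 relates the results to earlier work.

## 2 Assumptions and the Algorithms

**Block structure.** We write $x=(x^{(1)},\dots,x^{(n)})$. Block $i$ carries a norm $\|\cdot\|_{(i)}$, and $U_it$ is the vector with $t$ in block $i$ and zeros elsewhere.

**Smoothness and separability.** The function $f$ is convex and differentiable, and for some constants $L_i>0$,
$$f(x+U_it)\le f(x)+\langle\nabla_if(x),t\rangle+\tfrac{L_i}2\|t\|_{(i)}^2 .$$
Further, $\Psi(x)=\sum_i\Psi_i(x^{(i)})$ with each $\Psi_i$ proper, closed and convex. The minimum $F^*$ of (1) is attained, and all starting points lie in $\operatorname{dom}\Psi$.

**The algorithms.** Put
$$V_i(x,t)=\langle\nabla_if(x),t\rangle+\tfrac{L_i}2\|t\|_{(i)}^2+\Psi_i(x^{(i)}+t),\qquad \delta_i(x)=V_i(x,0)-\min_tV_i(x,t).$$
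Iteration $k$ selects an index $i=i_k$ and sets $x_{k+1}=x_k+U_it$. In a gradient step, $t$ minimizes $V_i(x_k,\cdot)$. In an exact step, it minimizes $F(x_k+U_it)$. Either step decreases $F$ by at least $\delta_i(x_k)$.

The method RCDC$(p,x_0)$ of [1] draws the indices independently from a probability vector $p$, in which we allow zero entries. A *cyclic pass* uses the indices $1,\dots,n$ in turn.

**A technical result.** The following theorem is the main tool of Section 4. It concerns scalar blocks and $\Psi=0$.

Fix integers $n\ge2$ and $Z,W\ge1$, and let $\tau=1/(100Z)$. The *depth* of a number $t$ is $\zeta(t)=(1-t)/\tau$. In particular, $0$ has depth $100Z$.

An *update table* consists, for each $i$, of a set $A_i$ of vectors $a=(a_m)_{m\ne i}$ with entries in $\{0,\dots,Z\}$, together with integers $g_i(a)$ such that
$$\max a<g_i(a)\le\min\{Z,\;W+\min a\},\qquad a\in A_i.\tag{2}$$
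A point $x$ is *$\varrho$-close to* $(i,a)$ if $|\zeta(x^{(m)})-a_m|<\varrho$ for all $m\ne i$. For an integer vector $z$, let $z^{(-i)}$ be $z$ without its $i$-th entry, and define the cell
$$C(z)=\{x:\ |\zeta(x^{(m)})-z^{(m)}|<\tfrac18\text{ for all }m\}.$$

**Theorem 1.** *For every update table there is a $C^\infty$ function $f:\mathbf R^n\to\mathbf R$, with minimum $f(0)=0$, that has the following properties.*

*(i) $2\lambda I\preceq\nabla^2f\preceq2\lambda\kappa I$, where $\lambda>0$ and $\kappa$ depend only on $n,Z,W$, and $\log\kappa=O(W\log(nZ))$.*

*(ii) Let $t$ be the new value of coordinate $i$ after an exact step from $x$.*

- *(a) If $x$ is $\frac14$-close to no $(i,a)$ with $a\in A_i$, then $t=0$.*
- *(b) If $x$ is $\frac14$-close to $(i,a)$ with $a\in A_i$, then $\zeta(t)>g_i(a)-\frac18$.*
- *(c) If $x$ is $\frac18$-close to $(i,a)$ with $a\in A_i$, then $|\zeta(t)-g_i(a)|<\frac18$.*

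*(iii) For $z\in\{0,\dots,Z\}^n$ we have $0.72\le f\le0.76$ on $C(z)$. If $z^{(-i)}\in A_i$ for all $i$, then the restriction of $f$ to $C(z)$ is determined by $n,Z,W$ and the $n$ numbers $g_i(z^{(-i)})$.*

We perturb a squared $\ell_q$ norm with $q$ large. A tiny force is then enough to stop a coordinate at a prescribed depth. The larger coordinates have so much more curvature that this force may depend on them in an arbitrary way without destroying convexity.

*Proof.* In this proof only, $x_m$ denotes the $m$-th coordinate of $x$.

*Step 1: construction.* Fix a $C^\infty$ function $\beta:\mathbf R\to[0,1]$ equal to $1$ on $[-\frac18,\frac18]$ and to $0$ outside $(-\frac14,\frac14)$. Choose an absolute constant $b\ge1$ with $|\beta'|\le b$ and $|\beta''|\le b^2$, and put $\Lambda=b/\tau$.

Let $\omega(t)=1-\cos\frac{t-3}4$. Then $0\le\omega\le2$ and $|\omega'|,|\omega''|\le1$ everywhere. On $[-2,2]$ we have $\omega'\le-\frac1{60}$ and $\omega''\ge\frac1{60}$.

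Let $q$ be the least positive even integer for which $\theta=e^{-q\tau/16}$ satisfies
$$qn^2\Lambda^2\theta\le10^{-4}.\tag{3}$$
Then $q\tau=O(\log(nZ))$, $q\ge1600\log(2n)$ and $\theta\ge2^{-q}$. Moreover,
$$0<t\le t'-\tfrac\tau8,\quad t'\le2\qquad\Longrightarrow\qquad t^q\le\theta\,(t')^q.\tag{4}$$
For $a\in A_i$ put $y_{i,a}=1-\tau g_i(a)\in[0.99,1-\tau]$ and $v_{i,a}(x)=\prod_{m\ne i}\beta(\zeta(x_m)-a_m)$. Define
$$P_i(x)=\omega(x_i)\sum_{a\in A_i}y_{i,a}^q\,v_{i,a}(x)^2,\qquad h(x)=2^{-q}+\sum_mx_m^q+\sum_iP_i(x),$$
$$f(x)=h(x)^{2/q}-\tfrac14+\lambda\|x\|_2^2,\qquad\lambda=\theta e^{-2q\tau W}.$$
Since $h\ge2^{-q}=h(0)$, the function $f$ is $C^\infty$ and $f\ge0=f(0)$.

Call $(i,a)$ *active* at $x$ if $x$ is $\frac14$-close to it. For each $i$ at most one pair is active. If none is, then $P_i$ vanishes at $x$ together with its derivatives. For an active pair, (2) and (4) give
$$0.98\le x_m\le1.01,\qquad y_{i,a}^q\le\theta x_m^q\le2\theta x_m^{q-2}\qquad(m\ne i).\tag{5}$$
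Consequently, if $M=\max_m|x_m|\ge\frac12$, then
$$M^q\le h(x)\le2nM^q.\tag{6}$$

*Step 2: convexity.* Fix $x$ and a direction $w$, and let dots denote derivatives along $w$. Put $Q=\sum_mx_m^{q-2}w_m^2$. If $(i,a)$ is active, write $y=y_{i,a}$, $v=v_{i,a}$ and $\bar w=\sum_{m\ne i}|w_m|$, and set
$$X_i=y^qv^2w_i^2,\qquad Y_i=y^q\Lambda^2\bar w^2.$$
If no pair with index $i$ is active, set $X_i=Y_i=0$. Let $X=\sum_iX_i$ and $Y=\sum_iY_i$. By (5) and the Cauchy–Schwarz inequality, $Y\le2n^2\Lambda^2\theta\,Q$.

We have $|\dot v|\le\Lambda\bar w$, $|\ddot v|\le\Lambda^2\bar w^2$, and
$$\dot P_i=y^q(\omega'w_iv^2+2\omega v\dot v),\qquad \ddot P_i=y^q\big(\omega''w_i^2v^2+4\omega'w_iv\dot v+2\omega(\dot v^2+v\ddot v)\big).$$
Since $y^q\le\theta h$, it follows that
$$|\dot P_i|\le\sqrt{\theta h}\,\big(\sqrt{X_i}+4\sqrt{Y_i}\big),\qquad |\ddot P_i-\omega''(x_i)X_i|\le4\sqrt{X_iY_i}+8Y_i\le\tfrac1{120}X_i+488Y_i.$$
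If $|x_i|\le2$, then $\omega''(x_i)\ge\frac1{60}$. If $|x_i|>2$, then $X_i\le w_i^2\le4\theta x_i^{q-2}w_i^2$. Hence $\sum_i\omega''(x_i)X_i\ge\frac1{60}X-8\theta Q$. Using (3), we obtain
$$\tfrac1{120}X-Q\le\sum_i\ddot P_i\le2X+Q,\tag{7}$$
$$q\Big(\sum_i\dot P_i\Big)^2\le qn\theta h\,(2X+32Y)\le h\big(\tfrac1{120}X+Q\big).\tag{8}$$
The function $h_0=\sum_mx_m^q$ satisfies $\ddot h_0=q(q-1)Q$ and $\dot h_0^2\le q^2hQ$. Apply $(\alpha+\alpha')^2\le(1+\frac1q)\alpha^2+(1+q)\alpha'^2$ to $\dot h=\dot h_0+\sum_i\dot P_i$. By (8) and then (7),
$$\big(1-\tfrac2q\big)\dot h^2\le(q^2-q-2)hQ+h\big(\tfrac1{120}X+Q\big)\le h\ddot h.$$
The second derivative of $h^{2/q}$ along $w$ equals $\frac2qh^{2/q-2}\big(h\ddot h-(1-\frac2q)\dot h^2\big)$, so it is nonnegative.

For the upper bound, $x_m^{q-2}\le h^{1-2/q}$ and (5) show that $Q$ and $X$ are both at most $h^{1-2/q}\|w\|_2^2$. By (7), $\ddot h\le q^2h^{1-2/q}\|w\|_2^2$. Thus $0\preceq\nabla^2h^{2/q}\preceq2qI$, and (i) holds with $\kappa=1+q/\lambda$.

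*Step 3: exact steps.* Fix the coordinates other than $i$, and let $x_i=t$ vary. By (5) and (3),
$$\sum_{j\ne i}|\partial_iP_j|\le5n\Lambda\theta|t|^{q-1}\le|t|^{q-1}.$$
Therefore $\partial_if$, which is strictly increasing in $t$, has the sign of
$$S(t)=\tilde q(t)\,t^{q-1}+\Gamma\omega'(t)+q\lambda t\,h^{1-2/q},\qquad|\tilde q(t)-q|\le1,$$
where $\Gamma=\sum_ay_{i,a}^qv_{i,a}^2$ does not depend on $t$.

In case (a), $\Gamma=0$, so $S(0)=0$.

In case (b), write $y=y_{i,a}$, so that $\Gamma\le y^q$. At $t=y+\frac\tau8\le1$ we get $S(t)\ge(q-1)t^{q-1}-y^q>0$. The minimizer is thus smaller than $y+\frac\tau8$.

In case (c), $\Gamma=y^q$. Take $t=y-\frac\tau8$. By (4), the first term of $S(t)$ is at most $2q\theta y^q$. By (2), the largest coordinate $M$ satisfies
$$0.98\le M\le y+\tau(W+\tfrac18)\le y\,e^{2\tau W}.$$
Then (6) gives $h^{1-2/q}\le4nM^q$, so the third term is at most $4nq\theta y^q$. Hence $S(t)\le(6nq\theta-\frac1{60})y^q<0$. Together with (b), this proves (c).

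*Step 4: cells.* On $C(z)$ all coordinates lie in $[0.988,1.002]$. Also $(2n)^{2/q}\le1.002$ and $\lambda\|x\|_2^2\le10^{-3}$, so (6) gives the bounds on $f$. If $z^{(-i)}\in A_i$, then $P_i(x)=\omega(x_i)\big(1-\tau g_i(z^{(-i)})\big)^q$ on $C(z)$. This proves the last claim. ∎

## 3 Gradient Steps for Composite Functions

In this section an *order* is a sequence of $K$ indices in which $i$ occurs $k_i$ times. Its *frequency vector* is $p_i=k_i/K$. Sums over $i$ run over the blocks with $k_i>0$.

Set $\chi=1$ for gradient steps. Lemma 2, Theorem 3 and Corollary 4 also cover exact steps, provided that $F$ is strongly convex along each block $i$ with parameter $L_i/\chi$ for some $\chi\ge1$.

We first bound the distance that an order can travel.

**Lemma 2.** *If the order leads from $x$ to $y$, then*
$$\sum_i\frac{L_i}{k_i}\|y^{(i)}-x^{(i)}\|_{(i)}^2\le2\chi\,(F(x)-F(y)).$$

*Proof.* Let $t$ be a gradient step in block $i$ at a point $u$. Put
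$$\phi=\langle\nabla_if(u),t\rangle+\Psi_i(u^{(i)}+t)-\Psi_i(u^{(i)}),\qquad e=\tfrac{L_i}2\|t\|_{(i)}^2.$$
Comparing $t$ with $\alpha t$ and using convexity of $\Psi_i$ gives $\phi+e\le\alpha\phi+\alpha^2e$ for $0\le\alpha<1$. Dividing by $1-\alpha$ and letting $\alpha\to1$ yields $\phi\le-2e$. Hence $\delta_i(u)=-\phi-e\ge e$.

So a step $t$ decreases $F$ by at least $\frac{L_i}{2\chi}\|t\|_{(i)}^2$. For exact steps the same bound follows from strong convexity along the block. Finally, $\|y^{(i)}-x^{(i)}\|_{(i)}^2$ is at most $k_i$ times the sum of the squared lengths of the steps in block $i$. ∎

### 3.1 Comparison at Every Point

**Theorem 3.** *If the order leads from $x$ to $y$, then*
$$F(x)-F(y)\le4\chi\sum_ik_i\,\delta_i(x).\tag{9}$$
*In particular, one step of RCDC$(p,x)$ decreases $F$ in expectation by at least $(F(x)-F(y))/(4\chi K)$.*

*Proof.* Let $d=y-x$, $\Delta=F(x)-F(y)$ and
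$$b_i=-\langle\nabla_if(x),d^{(i)}\rangle+\Psi_i(x^{(i)})-\Psi_i(y^{(i)}).\tag{10}$$
Convexity of $f$ gives $\sum_ib_i\ge\Delta$. For $\alpha\in[0,1]$, the trial step $\alpha d^{(i)}$ gives
$$\delta_i(x)\ge\alpha b_i-\tfrac{\alpha^2}2L_i\|d^{(i)}\|_{(i)}^2.$$
Take $\alpha=1/(2\chi k_i)$, multiply by $k_i$ and sum. By Lemma 2,
$$\sum_ik_i\delta_i(x)\ge\frac\Delta{2\chi}-\frac{2\chi\Delta}{8\chi^2}=\frac\Delta{4\chi}.\qquad∎$$

**Tightness.** Let $\Psi=0$, $L_i=1$, $x=0$ and
$$f(x)=\tfrac12\sum_{i\le n}(x^{(i)})^2-\tfrac12\sum_{i<n}x^{(i)}x^{(i+1)}-\sum_{i\le n}x^{(i)}.$$
Every single step from $0$ gains exactly $\delta_i=\frac12$. A cyclic pass makes the steps $t_1=1$ and $t_i=1+t_{i-1}/2=2-2^{1-i}$. It gains $\frac12\sum_it_i^2\ge2n-4$, while the right side of (9) equals $2n$. So the constant $4$ is optimal in both claims of the theorem.

**Corollary 4.** *Suppose that, from every point of $\{F\le F(x_0)\}$, the order removes at least a fraction $\mu$ of the gap $F-F^*$. Then RCDC$(p,x_0)$ satisfies*
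$$\mathbf E[F(x_k)-F^*]\le\Big(1-\frac\mu{4\chi K}\Big)^k(F(x_0)-F^*).$$
*Hence $k\ge\frac{4\chi K}\mu\log\frac1{\epsilon\rho}$ iterations reduce the gap by the factor $\epsilon$ with probability at least $1-\rho$.*

*Proof.* Apply Theorem 3 at each iterate, and then use Markov's inequality. ∎

By (9), the greedy rule that maximizes $\delta_i(x_k)$ satisfies the same bound without knowing the frequencies.

### 3.2 A Single Starting Point

An order that works from only one point can still be imitated, at a slower rate. The proof adapts the Lyapunov function of Nesterov [2] and of Lu and Xiao [3].

**Theorem 5.** *Assume Euclidean block norms and gradient steps. If the order leads from $x_0$ to $y$, then RCDC$(p,x_0)$ satisfies*
$$\mathbf E[F(x_k)]-F(y)\le\frac{2K}{K+k}\,(F(x_0)-F(y)).$$

*Proof.* Let $x$ be an iterate and $T_i$ the gradient step in block $i$ at $x$. Define $b_i$ by (10). Strong convexity of $V_i(x,\cdot)$ gives
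$$\tfrac{L_i}2\|x^{(i)}+T_i-y^{(i)}\|_{(i)}^2-\tfrac{L_i}2\|x^{(i)}-y^{(i)}\|_{(i)}^2\le\delta_i(x)-b_i.$$
Let $\Phi(x)=\sum_i\frac{L_i}{2p_i}\|x^{(i)}-y^{(i)}\|_{(i)}^2+K(F(x)-F(y))$. Its expected change in one iteration is at most
$$\sum_i(\delta_i(x)-b_i)-\sum_ik_i\delta_i(x)\le-(F(x)-F(y)).$$
The numbers $e_k=\mathbf E[F(x_k)]-F(y)$ are nonincreasing, so $Ke_k\le\mathbf E[\Phi(x_k)]\le\Phi(x_0)-ke_k$. By Lemma 2, $\Phi(x_0)\le2K(F(x_0)-F(y))$. ∎

**Tightness.** The rate $1/k$ cannot be improved. Let $n$ be even, $k\ge n$ and $\nu^2=1-\frac n{4k}$. Take the sum of $n/2$ independent copies of $\frac12(u^2+2\nu uv+v^2)$, each started at $(u,v)=(1,0)$. One cyclic pass reaches the minimizer.

Under uniform sampling, a copy receives $J$ updates, where $\mathbf E[J]=2k/n$. Given $J\ge1$, its first update is in $v$ with probability $\frac12$. That update multiplies its value by $1-\nu^2$, and each later one by $\nu^2$ or $1$. The expected relative gap is therefore at least $\frac12(1-\nu^2)\mathbf E[\nu^{2J}]\ge\frac n{16k}$.

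## 4 Exact Steps for Smooth Functions

From now on $\Psi=0$, the blocks are scalar, $n\ge4$, and all steps are exact. Indices are taken modulo $n$.

### 4.1 A Combination Lock

Under an update table, the coordinate updated last is the deepest. The current point thus records the order of the most recent visits. We also store a counter in the depth of each coordinate, and let it advance only when the order is nearly cyclic.

Fix integers $s\ge2$ and $H,D\ge1$, and set
$$r=(s-1)n,\qquad Z=r(H+2),\qquad W=r(D+1).$$
The *level* of an integer $d\ge0$ is $\ell(d)=\lfloor d/r\rfloor$. Fix arbitrary *masks* $\pi(\ell,i)\in\{0,\dots,r-1\}$. They may all be zero until Section 4.3. Coordinate $i$ at depth $d$ stores the *counter*
$$u_i(d)=\big(d-\pi(\ell(d),i)\big)\bmod r\ \in\{0,\dots,r-1\}.$$
For a nonnegative integer vector $a=(a_m)_{m\ne i}$, define
$$c_i(a)=\begin{cases}u_{i-1}(a_{i-1})+1&\text{if }a_{i-1}>a_m\text{ for all }m\notin\{i-1,i,i+1\},\\0&\text{otherwise.}\end{cases}$$
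Let $g_i(a)$ be the unique integer of level $\ell(\max a)+1$ with $u_i(g_i(a))=c_i(a)\bmod r$. Let $A_i$ consist of the vectors $a$ satisfying the following conditions.

- **(A1)** $c_i(a)\le r-1$.
- **(A2)** If $a_{i-1}>a_{i-2}>a_m$ for all $m\notin\{i-2,i-1,i\}$, then $u_{i-1}(a_{i-1})=u_{i-2}(a_{i-2})+1$.
- **(A3)** $g_i(a)\le\min\{Z,\;W+\min a\}$.

This is an update table. Let $f$ be the function that Theorem 1 assigns to it.

Condition (A2) deals with arbitrary starting points. In case (ii)(b) of Theorem 1, a coordinate may land too deep and store a wrong counter. The next cyclic step detects this.

**Lemma 6.** *From every point of $\mathbf R^n$, $s$ cyclic passes reach the minimizer $0$.*

*Proof.* Call a step in coordinate $i$ *live* if the current point is $\frac14$-close to some $(i,a)$ with $a\in A_i$. By Theorem 1(ii)(a), any other step writes $0$.

Suppose that steps $1,\dots,r+1$ are all live, with vectors $a^1,\dots,a^{r+1}$. For $1\le k\le r$, let $d_k$ be the entry of $a^{k+1}$ that belongs to the coordinate updated in step $k$. All other entries of $a^{k+1}$ are inherited from $a^k$. Since $d_k$ is an integer within $\frac14$ of the new depth, Theorem 1(ii)(b) and (2) give $d_k>\max a^k$.

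Thus $d_k$ is the unique largest entry of $a^{k+1}$, and for $k\ge2$ the unique second largest is $d_{k-1}$. By (A2), the counters stored by $d_1,\dots,d_r$ increase by one at each step. The last is therefore at least $r-1$, so $a^{r+1}$ violates (A1). This is a contradiction.

Hence one of the first $r+1$ steps writes $0$. Each of the next $n-1$ steps sees a coordinate of depth $100Z$, is not live, and also writes $0$. So the minimizer is reached within $r+n=sn$ steps. ∎

We now describe the index sequences that can open the lock. A *chain with $c$ links* consists of times $t_0<\dots<t_c$ such that, with $j=i_{t_0}$,
$$i_{t_m}=j+m,\qquad i_t\in\{j+m,\;j+m+1\}\ \text{ for }t_{m-1}<t<t_m\qquad(1\le m\le c).$$
A sequence is *$D$-fair* if any $D$ consecutive terms contain all $n$ indices. Sequences shorter than $D$ are always $D$-fair.

Given an index sequence, define integer states by $z_0=0$, where $z_{t+1}$ is obtained from $z_t$ by replacing entry $i=i_t$ with $g_i(z_t^{(-i)})$. Let $\mathbf 1=(1,\dots,1)$, which lies in $C(z_0)$.

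**Lemma 7.** *Let $k\le H$ and $x_0=\mathbf 1$, and let $i_0,\dots,i_{k-1}$ be $D$-fair.*

*(i) If the sequence contains no chain with $r$ links, then $x_t\in C(z_t)$ for all $t\le k$, and $f(x_k)>0.9f(x_0)$.*

*(ii) If it contains no chain with $r-1$ links, then also $z_t^{(-i)}\in A_i$ for all $i$ and all $t\le k$.*

*Proof.* We use repeatedly that an update makes its entry strictly larger than all other entries.

*Counters.* Suppose that step $t$, with index $i$, has $c_i(z_t^{(-i)})=c\ge1$. We claim that a chain with $c$ links ends at $t$.

Entry $i-1$ exceeds all entries outside $\{i-1,i,i+1\}$, and such entries exist because $n\ge4$. So entry $i-1$ is positive and was last updated at some time $t'<t$. Only the indices $i$ and $i+1$ occur strictly between $t'$ and $t$, since any other updated entry would now exceed entry $i-1$. This gives one link. If $c\ge2$, then step $t'$ computed the value $c-1$, and the claim follows by induction.

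Under the hypothesis of (i), every step taken therefore satisfies (A1). Under that of (ii), no step stores the counter $r-1$, so (A1) holds for every $i$ at every state.

*Condition (A2).* Suppose that its premise holds for $a=z_t^{(-i)}$. Then entry $i-1$ is positive, and no entry other than $i$ has been updated since the last update of $i-1$. That update computed the value $u_{i-2}(a_{i-2})+1$. By (A1) for that step, this value was stored without reduction modulo $r$. So (A2) holds.

*Condition (A3).* The largest level grows by at most one per step. So $g_i(z_t^{(-i)})$ has level at most $t+1\le H+1$ and is less than $Z$. If $t<D$, its level is at most $D$. If $t\ge D$, every entry was updated, and had the largest level, within the last $D$ steps. In both cases the level of $g_i(z_t^{(-i)})$ exceeds that of any entry by at most $D$, which gives (A3).

Theorem 1(ii)(c) now gives $x_t\in C(z_t)$ by induction. By Theorem 1(iii), $f(x_k)\ge0.72>0.9\cdot0.76\ge0.9f(x_0)$. ∎

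### 4.2 Fixed Probabilities

We can now prove the separation.

**Theorem 8.** *Let $n\ge4$, $s\ge2$ and $H=(n-2)^{(s-1)n}$. There is a $C^\infty$ strongly convex function $f:\mathbf R^n\to\mathbf R$, with Lipschitz gradient and minimum value $0$, such that the following hold for exact steps.*

*(i) From every starting point, $s$ cyclic passes reach the minimizer.*

*(ii) For every probability vector $p$ and every $k$, RCDC$(p,\mathbf 1)$ satisfies*
$$\mathbf P\big(f(x_k)\le0.9f(x_0)\big)\le k/H.$$
*In particular, the expected number of iterations needed to remove a tenth of the gap is at least $H/2$.*

*If (ii) is required only for uniform $p$, with the bounds $2k/H$ and $H/4$, then $f$ can be chosen with condition number $\exp(O(s^3n^4\log^2n))$.*

*Proof.* Use the lock with $D=H+1$. Part (i) is Lemma 6. In (ii) we may assume $k\le H$, so fairness is automatic. By Lemma 7, it suffices to bound the probability of a chain with $r$ links.

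Such a chain uses every index, so we may assume $p>0$. Fix $t_0$ and condition on $i_{t_0}=j$. Summing over the lengths of the links, the expected number of chains starting at $t_0$ is at most
$$\prod_{m=1}^r\ \sum_{l\ge0}(p_{j+m}+p_{j+m+1})^l\,p_{j+m}=\Bigg(\prod_{i=1}^n\frac{p_i}{1-p_i-p_{i+1}}\Bigg)^{s-1}.$$
By the inequality of arithmetic and geometric means,
$$1-p_i-p_{i+1}\ge(n-2)\prod_{m\ne i,i+1}p_m^{1/(n-2)}.$$
Multiplying over $i$ gives $\prod_i(1-p_i-p_{i+1})\ge(n-2)^n\prod_ip_i$. So a chain starts at $t_0$ with probability at most $1/H$. A union bound over $t_0$ gives $k/H$, and summing the tail probabilities gives the bound on the expectation.

For the last claim, take $D=\lceil n\log(nH)\rceil$ instead. Under uniform sampling, a window of length $D$ misses some index with probability at most $ne^{-D/n}\le1/H$. Fairness therefore fails with probability at most $k/H$. Now $W=O(nr^2\log n)$ and $\log(nZ)=O(r\log n)$, and Theorem 1(i) bounds the condition number. ∎

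The reversed cyclic order $n,n-1,\dots,1$ contains no link at all. Since $H$ is a free parameter of the lock, that order can be stalled for arbitrarily long.

The next result shows that Theorem 8 is close to the worst possible, and that its assumption $s\ge2$ is needed.

**Theorem 9.** *Let $f:\mathbf R^n\to\mathbf R$ be strongly convex, with $n\ge4$. Suppose that $s$ cyclic passes of exact steps reach the minimizer $x^*$ from every point. Then uniform sampling reaches $x^*$ in at most $2(n-1)^{sn}$ expected iterations, and in at most $n^2$ if $s=1$.*

*Proof.* Repeating the previous index does not move the iterate. Divide the run into attempts. An attempt waits for the index $1$. It then continues, ignoring repeats, until the indices either leave the cyclic order or complete $s$ passes.

The attempts are independent and identically distributed. Each succeeds with probability $(n-1)^{-(sn-1)}$ and has expected length at most
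$$n+\frac n{n-1}\cdot\frac{n-1}{n-2}\le2(n-1).$$
Wald's identity gives the first bound.

Now let $s=1$, and let $x$ agree with $x^*$ in coordinates $1,\dots,i-1$. In a pass started at $x$, every step must write the optimal value. The first $i-1$ steps therefore do not move, and a step in coordinate $i$ at $x$ writes its optimal value. So under random sampling the prefix of optimal coordinates never shrinks, and it grows after $n$ iterations on average. ∎

### 4.3 Adaptive Selection

A *local rule* chooses $i_k$ as a measurable function of a random seed, the earlier indices, the points $x_0,\dots,x_k$, and the values of $f$ and all its derivatives at these points. Examples are random reshuffling, the Gauss–Southwell rule [13] and the shrinking heuristic of [1].

**Theorem 10.** *Let $n\ge4$ and $k\ge1$. For every local rule there are a $C^\infty$ strongly convex function $f:\mathbf R^n\to\mathbf R$, with Lipschitz gradient and minimum value $0$, and an ordering of the coordinates, such that the following hold for exact steps.*

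*(i) From every starting point, two passes in that ordering reach the minimizer.*

*(ii) Started at $x_0=\mathbf 1$, the rule satisfies*
$$\mathbf P\big(f(x_k)\le0.9f(x_0)\big)\le\frac{2^{n-2}\,k}{(n-1)!}.$$

*Proof.* Use the lock with $s=2$, $r=n$, $H=k$ and $D=H+1$. Replace the successor map $i\mapsto i+1$ by a uniformly random $n$-cycle $\sigma$, and draw all masks independently and uniformly. By Lemma 6, (i) holds for every outcome. It suffices to prove (ii) on average over $(\sigma,\pi)$.

*What the rule sees.* Let $G_t=\big(g_i(z_t^{(-i)})\big)_{i=1}^n$. Call $z_t$ *regular* if $z_t^{(-i)}\in A_i$ for all $i$. Suppose that the states so far are regular. Then $z_{t+1}$ is determined by $z_t$, $i_t$ and $G_t$. By Theorem 1(iii), $G_{t+1}$ determines $f$ on $C(z_{t+1})$. It also determines $x_{t+1}$, which is the unique zero of $\partial_{i_t}f$ in this cell on the coordinate line through $x_t$.

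So there is a procedure, not depending on $(\sigma,\pi)$, that computes $i_t$ from the seed and $G_0,\dots,G_t$, and agrees with the rule while all states are regular. Extend it arbitrarily to other inputs, and run it on the integer states for $k$ steps.

If the resulting sequence contains no chain with $n-1$ links, then by Lemma 7 all states are regular. In that case the sequence is the one chosen by the rule, and $f(x_k)>0.9f(x_0)$.

*The sequence is independent of $\sigma$.* The entries of $G_0$ are independent uniform integers of level $1$. A repeated index changes neither $z_t$ nor $G_t$. Any other step, with index $j$, raises the largest level by exactly one, say to $\ell$.

In the new vector $G$, entry $j$ is unchanged. Each entry $i\ne j$ has level $\ell+1$ and residue $(c_i+\pi(\ell+1,i))\bmod r$. Neither the values $c_i$ nor the past of the run involve masks of level $\ell+1$. So these residues are independent and uniform, conditionally on $\sigma$, the seed and the past. Hence the law of the index sequence does not depend on $\sigma$.

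*Counting.* Fix an index sequence and a time $t_0$. Write $\sigma=(j_0\,j_1\cdots j_{n-1})$ with $j_0=j_n=i_{t_0}$. Suppose that a chain with $n-1$ links starts at $t_0$. During $(t_0,t_m]$ only the indices $j_1,\dots,j_{m+1}$ occur, and $j_m$ does occur. So $j_m$ is the first or the second distinct index outside $\{j_0,\dots,j_{m-1}\}$ to appear after $t_0$.

This leaves at most two choices for each of $j_1,\dots,j_{n-2}$, and one for $j_{n-1}$. Thus at most $2^{n-2}$ of the $(n-1)!$ cycles admit such a chain at $t_0$. A union bound over $t_0$ completes the proof. ∎

Trying all $n!$ orderings for two passes each takes $2n\cdot n!$ steps. On the functions of Theorem 10, exhaustive search is therefore optimal among local rules up to a factor $2^{O(n)}$.

## 5 Comparison with Known Results

Table 2 lists comparisons of orders on a common objective.

| Source | Objective | Step | Finding |
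|---|---|---|---|
| [4] | a quadratic | both | cyclic is slower by a factor of order $n^2$ |
| [6, 7] | classes of quadratics | both | cyclic has a better asymptotic rate |
| Theorem 3 | every convex composite function | gradient | no order gains more than 4 times as much per step as a random step with the same start and frequencies |
| Theorem 8 | a smooth strongly convex function | exact | cyclic is faster by a factor $\exp(\Theta(sn\log n))$ |

*Table 2. Comparisons between deterministic and random orders.*

- **Products of projections.** For quadratic $f$ and $\Psi=0$, exact steps are orthogonal projections in the energy inner product. Inequality (9) then becomes Gao's quantum union bound [8],
$$\|v\|^2-\|\Pi_K\cdots\Pi_1v\|^2\le4\sum_j\|v-\Pi_jv\|^2,$$
and Corollary 4 corresponds to the converse of the detectability lemma [9]. Theorem 3 extends this bound, with the same constant, to gradient steps on convex composite functions. By Theorem 8, no constant depending only polynomially on $n$ and $K$ can work for exact steps.

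- **Earlier counterexamples.** Powell [10] showed that cyclic exact minimization can fail on nonconvex functions. Bolte and Pauwels [11] constructed smooth convex functions on which its iterates do not converge. Our functions are strongly convex, and it is the cyclic method that succeeds. Combination locks are a classical device in automata theory [12]. For Gibbs sampling, polynomial separations between systematic and random scans appear in [14].

- **Conditioning.** By Corollary 4, any function as in Theorem 8 must have $\chi=\Omega(H/(sn))$, so an exponential condition number is unavoidable. For uniform sampling, the logarithm of our condition number is polynomial in $n$ and $s$. For the statements covering all probability vectors or all local rules, our bound on that logarithm is exponential. The upper bounds of [1] remain valid on these functions.

- **Scope.** When $f$ is quadratic with positive definite diagonal blocks, exact steps are gradient steps in the norms defined by those blocks. The exponential separation therefore cannot occur for the lasso. We do not know whether it occurs for the logistic or squared hinge losses used in [1]. The case $n=3$ and the gap between $(n-2)^{(s-1)n}$ and $(n-1)^{sn}$ are also not settled here.
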